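\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{\bf An Inverse-Square Law for\\ Overfitted Enveloped Huber Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Enveloped Huber regression (EHR) can be far more efficient than Huber regression (HR) when the envelope dimension is known. We determine how much of this gain is left when the fitted dimension is too large by $d$. The limiting distribution of the overfitted estimator is derived for every $d$ and every predictor covariance matrix. When the $m$ immaterial predictors are spherical, the surviving fraction of the gain is the same for all contrasts and all error distributions, and it tends to $1/(d+1)^2$ as $m\to\infty$. One superfluous dimension limits the efficiency relative to HR to $3$ for every $m$, and to $4/3$ in the limit, however large it is at the true dimension. The constant comes from a sharp inequality for almost invariant subspaces of the free Jacobi matrix. The theory also covers several immaterial eigenvalues and nearly equal ones. Finally, when enveloping removes a fixed share of the immaterial variance, the limiting probability that $K$-fold cross validation overfits is exponentially small in $m$.

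\vskip10pt
\noindent{\bf Keywords:} Asymptotic efficiency; Cross validation; Envelope model; Huber regression; Random matrix; Tangent cone
\end{abstract}

\section{Introduction}

Envelope models reduce estimation variance by discarding variation that is immaterial to the parameter of interest. They were developed for the responses of a linear model by \citet{cook2010} and for the predictors by \citet{cook2013}; see \citet{cook2018} for an overview. \citet{ding2021} fitted envelopes in quantile regression by the generalized method of moments (GMM). \citet{zhou2020} proposed enveloped Huber regression (EHR), which is also fitted by GMM and allows heavy-tailed and heteroscedastic errors. They proved that EHR is asymptotically normal and at least as efficient as Huber regression (HR).

These efficiency results take the envelope dimension as known. Work on an unknown dimension has aimed at recovering that case. \citet{zhangmai2018} gave consistent selection criteria, and \citet{eck2017} averaged over dimensions with weights that concentrate on the true one. Neither gives the variance of a fit whose dimension is too large. Such a fit is still correctly specified, and each superfluous dimension adds only one parameter, so one might expect the cost to be small. In factor models, a few superfluous factors can indeed be harmless to first order \citep{moon2015,liao2026}.

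The simulations of \citet[Tables 2, 5 and 6]{zhou2020} suggest that envelopes behave differently. With normal errors and $n=500$, cross validation finds the true dimension in $94\%$ of the samples. Yet the mean squared error is almost six times that obtained with the dimension known. This leads to our question: \emph{how much of the efficiency gain of EHR survives $d$ superfluous dimensions?}

Suppose that, as in those simulations, the $m$ immaterial predictors are spherical. Let $V_H$ be the asymptotic covariance matrix of HR, and $V_d$ that of EHR with $d$ superfluous dimensions. We prove that
\begin{equation}\label{main}
V_H-V_d=r(m,d)\,(V_H-V_0),\qquad \lim_{m\to\infty}r(m,d)=\frac1{(d+1)^2},
\end{equation}
where the number $r(m,d)$ depends only on $m$ and $d$. A count of parameters would suggest $r(m,d)=1-d/m$. In fact, for large $m$, the first superfluous dimension removes three quarters of the gain, and the first two remove eight ninths. The reason is that the extra directions can follow the noise in the Huber estimator while remaining almost invariant under the sample covariance matrix.

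The first step of the proof is the classical reduction of a constrained estimator to a projection onto a tangent cone \citep{chernoff1954,geyer1994,drton2009}. We compute this cone for the envelope model. The projection is then a nonconvex problem over $d$-dimensional subspaces, driven by a Gaussian vector and a Gaussian matrix. The main step is to solve this problem exactly as $m\to\infty$, for every $d$. To our knowledge, neither \eqref{main} nor the inequality behind it has appeared before.

Section 2 describes the model and Section 3 the estimator. Section 4 contains the asymptotic theory, including the result on cross validation. Section 5 evaluates the formulas in an example. All proofs are in the Appendix.

\section{The Model}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the Moore--Penrose inverse and $\preceq$ for the positive semidefinite order. All projections are orthogonal. If $P$ is a projection then $Q=I-P$, with subscripts and hats carried over.

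For a symmetric $m\times m$ matrix $A$ and $z\in\real^m$, let
\[
\kappa(z,A)=\mathrm{rank}(z,Az,\dots,A^{m-1}z).
\]
This is the dimension of the smallest reducing subspace of $A$ that contains $z$. That subspace is spanned by the projections of $z$ onto the eigenspaces of $A$, and it can be enlarged by adding eigenvectors. Hence, for $d\le m$, we have $\kappa(z,A)\le d$ if and only if $Qz=0$ and $QAP=0$ for some projection $P$ of rank $d$.

A GOE matrix is a symmetric matrix with independent centered normal entries on and above the diagonal, of variance $2$ on the diagonal and $1$ off it. The semicircle distribution $F$ has density $(2\pi)^{-1}\sqrt{4-t^2}$ on $[-2,2]$.

\subsection{Enveloped Huber regression}

Let $\rho$ be the Huber loss with a fixed threshold $k>0$, and let $\psi(t)=\max\{-k,\min(t,k)\}$ be its derivative. The model is
\begin{equation}\label{model}
y=\mu^*+\bx^\T\beta^*+\epsilon,\qquad \ev[\psi(\epsilon)\mid\bx]=0,
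\end{equation}
where $\bx\in\real^p$ has mean $\mu_x^*$ and positive definite covariance matrix $\Sigma^*$. The envelope $\cE$ is the smallest reducing subspace of $\Sigma^*$ that contains $\beta^*$. Its dimension is $u^*=\kappa(\beta^*,\Sigma^*)$. We assume $1\le u^*<p$ and put $m=p-u^*$.

Let $\lambda_1,\dots,\lambda_q$ be the distinct eigenvalues of $\Sigma^*$ on the immaterial subspace $\cE^\perp$. Let the columns of $\Gamma_j\in\real^{p\times m_j}$ be an orthonormal basis of $\cE^\perp\cap\ker(\Sigma^*-\lambda_jI)$, so that $\sum_jm_j=m$. Put $R_j=(\lambda_jI-\Sigma^*)^\dagger$, and let $\beta_j$ be the projection of $\beta^*$ onto $\ker(\Sigma^*-\lambda_jI)$. Thus $\beta_j=0$ unless $\lambda_j$ is also an eigenvalue on $\cE$. Both $\beta_j$ and $R_j\beta^*$ lie in $\cE$.

\section{Estimation}

Write $\theta=(\mu,\beta,\Sigma,\mu_x)$, with symmetric matrices identified with their half-vectorizations, and let $\bw=(1,\bx^\T)^\T$. The moment function of \citet{zhou2020} is
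\[
g(y,\bx;\theta)=\big(\psi(y-\mu-\bx^\T\beta)\bw,\ \ \Sigma-(\bx-\mu_x)(\bx-\mu_x)^\T,\ \ \mu_x-\bx\big).
\]
Let $\bar g_n(\theta)$ be its sample mean and $L_n(\theta)=\bar g_n(\theta)^\T\hat\Delta\bar g_n(\theta)$, where $\hat\Delta$ is a weight matrix. The EHR estimator $\hat\theta_u$ with working dimension $u$ is a global minimizer of $L_n$ over
\[
\cM_u=\{\theta\in\Theta:\kappa(\beta,\Sigma)\le u\},
\]
where $\Theta$ is the parameter space. Its slope component is $\hat\beta_u$. We study $u=u^*+d$ for $0\le d\le m$. The case $d=0$ is the one treated by \citet{zhou2020}, and $d=m$ gives HR.

For cross validation (CV), the sample is split independently of the data into $K\ge2$ folds of sizes $n/K+O(1)$, with $K$ fixed. For each fold, EHR is fitted to the other folds and its Huber loss is summed over the held-out fold. The selected dimension $\hat u$ minimizes the total over $1\le u\le p$.

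\section{Asymptotic Theory}

We use the following conditions.
\begin{itemize}
\item[(i)] The observations are i.i.d.\ from \eqref{model}, $\epsilon$ has a continuous distribution, and $\ev\|\bx\|^4<\infty$.
\item[(ii)] The set $\Theta$ is compact and has $\theta^*$ in its interior. The matrices $U=\ev[\psi'(\epsilon)\bw\bw^\T]$ and $W=\var\{g(y,\bx;\theta^*)\}$ are positive definite, and $\hat\Delta\to W^{-1}$ in probability.
\item[(iii)] For all orthogonal $m_j\times m_j$ matrices $O_j$, the pair $(O(\bx-\mu_x^*),\epsilon)$ has the same law as $(\bx-\mu_x^*,\epsilon)$, where $O=P_{\cE}+\sum_j\Gamma_jO_j\Gamma_j^\T$.
\end{itemize}
Conditions (i) and (ii) are the regularity conditions of \citet{zhou2020}. Condition (iii) says that the predictors are spherical within each immaterial eigenspace. It holds for every $\Sigma^*$ when $\bx$ is elliptical and independent of $\epsilon$. It continues to hold if the error is multiplied by a function of the material part $P_{\cE}\bx$.

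Throughout, $n\to\infty$ with $p$ fixed. Statements in which $m\to\infty$ concern the resulting limit laws.

\subsection{The limiting distribution}

Let $M=\mathrm{blockdiag}(-U,I,I)$ and $\Upsilon=M^{-1}WM^{-1}$. Let $\xi=(\xi_\mu,\xi_\beta,\xi_\Sigma,\xi_x)\sim N(0,\Upsilon)$, which is the limit law of the unconstrained estimator. For $h=(h_\mu,h_\beta,h_\Sigma,h_x)$, put $\|h\|_\Upsilon^2=h^\T\Upsilon^{-1}h$ and
\[
A_j(h)=\Gamma_j^\T h_\Sigma\Gamma_j,\qquad
\ell_j(h)=\begin{cases}\Gamma_j^\T(h_\beta+h_\Sigma R_j\beta^*)&\text{if }\beta_j=0,\\ \Gamma_j^\T h_\Sigma\beta_j&\text{if }\beta_j\ne0.\end{cases}
\]
Define the closed cone
\[
\cC_d=\Big\{h:\sum_{j=1}^q\kappa\big(\ell_j(h),A_j(h)\big)\le d\Big\}.
\]

\begin{theorem}\label{t1}
Assume (i) and (ii). Almost surely, $\cC_d$ has a unique point $\xi^{(d)}$ nearest to $\xi$ in the norm $\|\cdot\|_\Upsilon$. Jointly over $0\le d\le m$,
\[
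\sqrt n(\hat\theta_{u^*+d}-\theta^*)\to\xi^{(d)},\qquad nL_n(\hat\theta_{u^*+d})\to\|\xi-\xi^{(d)}\|_\Upsilon^2
\]
in distribution.
\end{theorem}

For $d=0$ the cone is a subspace, and we recover the normal limit of \citet{zhou2020}. For $0<d<m$ it is a union of subspaces. We write $V_d=\var(\xi_\beta^{(d)})$ and $V_H=V_m$.

Under (iii) the projection reduces to a problem with no unknown parameters other than the multiplicities. Let $Z_j\sim N(0,I_{m_j})$ and let $G_j$ be $m_j\times m_j$ GOE matrices, all independent. Define
\begin{equation}\label{T}
T_d=\min\Big\{\sum_{j=1}^q\big(\|Q_jZ_j\|^2+\|Q_jG_jP_j\|_F^2\big):\ \sum_{j=1}^q\mathrm{rank}(P_j)=d\Big\},
\end{equation}
where $P_j$ is a projection in $\real^{m_j}$. Let $(\hat P_{j,d})_j$ be a minimizer. The vectors $\hat P_{j,d}Z_j$ are almost surely unique, and we put
\[
r_{j,d}=m_j^{-1}\,\ev\|\hat Q_{j,d}Z_j\|^2 .
\]

\begin{theorem}\label{t2}
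Assume (i)--(iii). Then $\var(\Gamma_j^\T\xi_\beta)=\sigma_j^2I$ and $\var(\Gamma_j^\T\xi_\Sigma R_j\beta^*)=\omega_j^2I$ for some scalars $\sigma_j,\omega_j$. Put $\gamma_j=\sigma_j^2/(\sigma_j^2+\omega_j^2)^{1/2}$ if $\beta_j=0$, and $\gamma_j=0$ otherwise. Jointly over $d$,
\begin{equation}\label{law}
\sqrt n(\hat\beta_{u^*+d}-\beta^*)\to\zeta+\sum_j\gamma_j\Gamma_j\hat P_{j,d}Z_j,\qquad nL_n(\hat\theta_{u^*+d})\to T_d
\end{equation}
in distribution, where $\zeta\sim N(0,V_0)$ is independent of $(Z_j,G_j)_j$. Moreover,
\begin{equation}\label{cov}
V_H-V_d=\sum_jr_{j,d}\,\gamma_j^2\,\Gamma_j\Gamma_j^\T .
\end{equation}
\end{theorem}

Since $r_{j,0}=1$, the number $r_{j,d}$ is the fraction of the gain in eigenspace $j$ that survives. The error law, the threshold $k$ and the kurtosis of the predictors affect $\gamma_j$, but not $r_{j,d}$.

\begin{remark}
If all $m_j=1$, problem \eqref{T} selects the $d$ largest of $m$ independent $\chi_1^2$ variables. Then $1-r_{j,d}=O(d\log m/m)$, and a few superfluous dimensions do little harm. The large losses below come from equal or nearly equal immaterial eigenvalues.
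\end{remark}

\subsection{The inverse-square law}

When $q=1$ we drop the index $j$, except in $\Gamma_1$, and write $r(m,d)$ for $r_{1,d}$.

\begin{theorem}\label{t3}
(a) Let $q=1$. As $m\to\infty$,
\[
\max_{0\le d\le m}\Big|r(m,d)-\frac1{(d+1)^2}\Big|\to0,
\]
and $T_d/m\to1/(d+1)$ in probability for each $d$.

(b) For all $1\le d\le m$, we have $r(m,d)\le\min\{2/3,\ 0.6+0.16/m\}$.

(c) Let $q$ and $d$ be fixed, and let $m\to\infty$ with $m_j/m\to\pi_j>0$. Suppose that $(d_1,\dots,d_q)$ is the unique minimizer of $\sum_j\pi_j/(d_j+1)$ over nonnegative integers with sum $d$. Then $r_{j,d}\to1/(d_j+1)^2$ for every $j$, and $T_d/m\to\sum_j\pi_j/(d_j+1)$ in probability.
\end{theorem}

\begin{corollary}\label{c1}
Assume (i)--(iii) and $q=1$. Then \eqref{main} holds. For $d\ge1$,
\[
V_d\succeq\tfrac13V_H\quad\text{for every }m,\qquad V_d\succeq\Big\{1-\frac1{(d+1)^2}-o(1)\Big\}V_H\quad\text{as }m\to\infty .
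\]
\end{corollary}

\begin{remark}
A count of parameters suggests a $\chi^2_{m-d}$ limit for the lack-of-fit statistic $nL_n(\hat\theta_{u^*+d})$. By part (a), for large $m$ the actual limit is smaller by the factor $d+1$. In part (c), each new dimension goes to the eigenspace with the largest current value of $\pi_j/\{(d_j+1)(d_j+2)\}$. This is the apportionment rule of \citet{huntington1928}, with populations $\sqrt{\pi_j}$ and $d_j+1$ seats.
\end{remark}

The constants in Theorem \ref{t3} come from a deterministic inequality. Let $e_1,e_2,\dots$ be the standard basis of real $\ell^2$ and let $S$ be the shift, $Se_i=e_{i+1}$. The operator $J=S+S^\T$ is the free Jacobi matrix.

\begin{theorem}\label{t4}
Every projection $P$ in $\ell^2$ of finite rank $d\ge1$ satisfies
\begin{equation}\label{ineq}
\|Qe_1\|+\sqrt d\,\|QJP\|_F\ge1 .
\end{equation}
For every $d\ge1$ and $s\in[0,1)$, equality holds for some $P$ of rank $d$ with $\|Qe_1\|=s$.
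\end{theorem}

For large $m$, the pair $(Z,G)/\sqrt m$ behaves like $(e_1,J)$. Theorem \ref{t4} then turns \eqref{T} into the minimization of $s^2+(1-s)^2/d$. The minimizer is $s=1/(d+1)$, and the surviving fraction is $s^2$.

\begin{remark}
That both terms $\|Qe_1\|$ and $\|QJP\|_F$ can be made small by increasing $d$ is the key step of the Weyl--von Neumann theorem; see \citet{voiculescu1979} for the theory that grew from it. Theorem \ref{t4} gives the exact trade-off for $J$. Its proof starts from the known identity $\|QSP\|_F^2-\|QS^\T P\|_F^2=\tr\{P(S^\T S-SS^\T)\}$, used for example by \citet{voiculescu1980}, and refines it to an interlacing of singular values. The extremal subspaces are built from the normalized lattice filter of \citet{gray1975}, with reflection coefficients in arithmetic progression.
\end{remark}

The immaterial eigenvalues need not be exactly equal.

\begin{proposition}\label{p1}
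Assume (i), (ii) and $q=1$, with $\bx$ normal and independent of $\epsilon$. At sample size $n$, replace $\Sigma^*$ by $\Sigma^*+n^{-1/2}\lambda\Gamma_1D\Gamma_1^\T$, where $D$ is a fixed symmetric matrix. Then \eqref{law} holds with $G+D$ in place of $G$ in \eqref{T}.

Suppose further that the eigenvalues $\delta_1\le\dots\le\delta_m$ of $D$ satisfy $\max_i|\delta_i/\sqrt m-\sqrt\tau F^{-1}(i/m)|\to0$ as $m\to\infty$, for some $\tau\ge0$. Then, for fixed $d$, the surviving fraction of the gain in asymptotic mean squared error is
\[
m^{-1}\ev\|\hat Q_dZ\|^2\to\Big(\frac{1+\tau}{1+\tau+d}\Big)^2 .
\]
\end{proposition}

The case $\tau=0$ covers every $D$ with $\|D\|=o(\sqrt m)$. So the inverse-square law persists as long as the relative spread of the population eigenvalues is small compared with $\sqrt{m/n}$, the order of the spread caused by sampling.

\subsection{Cross validation}

In nested linear models, the limiting probability that $K$-fold CV overfits is positive \citep{zhang1993}, and appending more superfluous predictors does not make it small. For EHR it does, because a superfluous dimension adds a large error that the held-out fold can detect.

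\begin{theorem}\label{t5}
Assume (i)--(iii) for each training fit, and let $q=1$. Let $\phi=\gamma^2/\sigma^2$ be the share of the immaterial variance of HR that is removed at the true dimension. There are absolute constants $C,c>0$ such that
\[
\limsup_{n\to\infty}\pr(\hat u>u^*)\le CKm\exp(-c\,\phi\,m/K).
\]
\end{theorem}

\section{An Example}

The homoscedastic design of \citet{zhou2020} has normal predictors, $p=12$ and $u^*=2$. The material eigenvalues are $9$ and $100$, and the squared coordinate of $\beta^*$ along each material eigenvector is $0.06$. The other $m=10$ eigenvalues equal $1$. For standard normal errors and $k=1.345$, the Huber factor $\ev\psi^2(\epsilon)/\{\ev\psi'(\epsilon)\}^2$ is about $1.05$. With this value,
\[
\sigma^2=1.05,\qquad\omega^2=0.06\Big(\frac9{8^2}+\frac{100}{99^2}\Big)=0.00905,\qquad\gamma^2=1.041 .
\]
Table \ref{tab} follows from $\tr V_H=1.05\,\tr(\Sigma^{*-1})$ and $\tr V_d=\tr V_H-10\gamma^2r(10,d)$.

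\begin{table}[h]
\centering
\caption{Asymptotic mean squared errors in the example. The rows marked approximate replace $r(10,d)$ by its limit $1/(d+1)^2$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Estimator&Trace of covariance&Efficiency relative to HR\\
\midrule
EHR, $u=2$&$0.217$&$49$\\
EHR, $u\ge3$, by Theorem \ref{t3}(b)&$\ge4.2$&$\le2.6$\\
EHR, $u=3$, approximate&$8.0$&$1.3$\\
EHR, $u=4$, approximate&$9.5$&$1.1$\\
HR&$10.6$&$1$\\
\bottomrule
\end{tabular}
\end{table}

The first and last rows are close to the simulated values of $n$ times the mean squared error in \citet[Table 2]{zhou2020}, which are $0.19$ and $11.3$. The second row shows that a single superfluous dimension multiplies the asymptotic mean squared error by at least $19$. Their findings under CV are qualitatively in line with Theorems \ref{t3} and \ref{t5}, by which overfitting is costly but rare.

\appendix
\section*{Appendix: Proofs}
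\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The proof of Theorem \ref{t1} rests on the following description of the model near $\theta^*$.

\begin{lemma}\label{l1}
There is a diffeomorphism $\Psi$ from a neighborhood of $\theta^*$ onto a neighborhood of $0$, with $\Psi(\theta^*)=0$ and derivative $I$ at $\theta^*$, such that $\theta\in\cM_{u^*+d}$ if and only if $\Psi(\theta)\in\cC_d$. The linear map $L=(\ell_j,A_j)_j$ is surjective.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l1}]
Let $\lambda$ be any eigenvalue of $\Sigma^*$, let $B$ be an orthonormal basis matrix of its eigenspace, and put $R=(\lambda I-\Sigma^*)^\dagger$. For $\Sigma$ near $\Sigma^*$, the spectral projection $\Pi$ for the eigenvalues near $\lambda$ is a smooth function of $\Sigma$. Its derivative at $\Sigma^*$ is $Rh_\Sigma BB^\T+BB^\T h_\Sigma R$. Since $RB=0$, the orthonormal basis $\tilde B=\Pi B(B^\T\Pi B)^{-1/2}$ of its range has derivative $Rh_\Sigma B$. Put
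\[
z_\lambda=\tilde B^\T\beta,\qquad H_\lambda=\tilde B^\T\Sigma\tilde B-\lambda I .
\]
Their derivatives at $\theta^*$ are $B^\T(h_\beta+h_\Sigma R\beta^*)$ and $B^\T h_\Sigma B$, and $H_\lambda(\theta^*)=0$. The eigenvalue clusters of $\Sigma$ are disjoint, so $\kappa(\beta,\Sigma)=\sum_\lambda\kappa(z_\lambda,H_\lambda)$.

If $B^\T\beta^*=0$, then $\lambda=\lambda_j$ for some $j$ with $\beta_j=0$. Take $B=\Gamma_j$ and $f_j=(z_\lambda,H_\lambda)$.

There are $u^*$ eigenvalues with $B^\T\beta^*\ne0$. A simple one contributes $1$ to the sum. A multiple one equals some $\lambda_j$, and we take $B=(\beta_j/\|\beta_j\|,\Gamma_j)$. Choose smoothly an orthogonal matrix $E(\theta)$ with first column $z_\lambda/\|z_\lambda\|$ and $E(\theta^*)=I$, and write
\[
E^\T H_\lambda E=\begin{pmatrix}*&v^\T\\v&H\end{pmatrix}.
\]
The sum of the first coordinate axis and a subspace $\mathcal T$ of the other coordinates is invariant under this matrix exactly when $v\in\mathcal T$ and $H\mathcal T\subset\mathcal T$. Hence $\kappa(z_\lambda,H_\lambda)=1+\kappa(v,H)$. Put $f_j=(\|\beta_j\|v,H)$. Because $H_\lambda(\theta^*)=0$, the derivative of $E^\T H_\lambda E$ is $B^\T h_\Sigma B$.

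In both cases $f_j(\theta^*)=0$ and $f_j$ has derivative $(\ell_j,A_j)$. Near $\theta^*$ we have shown that
\[
\kappa(\beta,\Sigma)=u^*+\sum_j\kappa(f_j(\theta)).
\]
The matrices $A_j(h)$, and the vectors $\ell_j(h)$ with $\beta_j\ne0$, involve different blocks of $h_\Sigma$ and can be prescribed freely. The remaining $\ell_j(h)$ can then be prescribed through $h_\beta$. So $L$ has a right inverse $L^-$. With $f=(f_j)_j$, the map
\[
\Psi(\theta)=L^-f(\theta)+(I-L^-L)(\theta-\theta^*)
\]
has derivative $I$ at $\theta^*$ and satisfies $L\Psi=f$. The inverse function theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The distance to a closed set is Lipschitz, hence differentiable almost everywhere, and the nearest point is unique wherever it is differentiable. Since $\xi$ has a density, $\xi^{(d)}$ is almost surely unique.

On $\Theta$, the function $g$ is Lipschitz in $\theta$ with the square integrable constant $C(1+\|\bx\|^2)$. Its components therefore form Glivenko--Cantelli and Donsker classes \citep[Example 19.7]{vaart1998}. The first block of $\ev g$ is minus the gradient of a convex function of $(\mu,\beta)$ whose Hessian at the true value is $U$. It follows that $\theta^*$ is the only zero of $\ev g$. As $\Theta$ is compact and $\theta^*\in\cM_{u^*+d}$, the estimator is consistent.

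By dominated convergence, the derivative of $\ev g$ at $\theta^*$ is $M$. Put $\xi_n=-M^{-1}\sqrt n\,\bar g_n(\theta^*)$, which converges in distribution to $\xi$. Asymptotic equicontinuity gives
\[
\sqrt n\,\bar g_n(\theta^*+h_n/\sqrt n)=M(h_n-\xi_n)+o_p(1+\|h_n\|)
\]
for every random $h_n=o_p(\sqrt n)$. Apply this to $\hat h_n=\sqrt n(\hat\theta_{u^*+d}-\theta^*)$. Since $nL_n(\hat\theta_{u^*+d})\le nL_n(\theta^*)=O_p(1)$, we get $\hat h_n=O_p(1)$. Also, uniformly over bounded sets of $h$,
\begin{equation}\label{quad}
nL_n(\theta^*+h/\sqrt n)=\|h-\xi_n\|_\Upsilon^2+o_p(1).
\end{equation}

By Lemma \ref{l1}, uniformly on bounded sets, each point of $\sqrt n(\cM_{u^*+d}-\theta^*)$ is within $o(1)$ of $\cC_d$, and conversely. With distances in the norm $\|\cdot\|_\Upsilon$, it follows that
\[
\mathrm{dist}(\hat h_n,\cC_d)=o_p(1),\qquad\|\hat h_n-\xi_n\|_\Upsilon\le\mathrm{dist}(\xi_n,\cC_d)+o_p(1).
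\]
Thus, in every subsequential weak limit of $(\hat h_n,\xi_n)$, the first component is a point of $\cC_d$ nearest to the second. Uniqueness identifies the limit, jointly over $d$. The limit of the objective follows from \eqref{quad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $\bx_c=\bx-\mu_x^*$, $\bw_c=(1,\bx_c^\T)^\T$, $U_c=\ev[\psi'(\epsilon)\bw_c\bw_c^\T]$ and $\xi_c=\xi_\mu+\mu_x^{*\T}\xi_\beta$. The normal vector $((\xi_c,\xi_\beta),\xi_\Sigma)$ has the same covariance as
\[
\big(U_c^{-1}\bw_c\psi(\epsilon),\ \bx_c\bx_c^\T-\Sigma^*\big).
\]
By \eqref{model}, $\xi_\beta$ and $\xi_\Sigma$ are uncorrelated. By (iii), $U_c$ commutes with $\mathrm{blockdiag}(1,O)$, and $(\xi_c,O\xi_\beta,O\xi_\Sigma O^\T)$ has the same law as $(\xi_c,\xi_\beta,\xi_\Sigma)$. Since $O$ fixes $\cE$ pointwise, this transformation sends $(\ell_j,A_j)$ to $(O_j\ell_j,O_jA_jO_j^\T)$. Write $A^\circ$ for the traceless part of $A$. The invariance has three consequences.

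First, the covariance matrices of $\Gamma_j^\T\xi_\beta$, $\Gamma_j^\T\xi_\Sigma R_j\beta^*$ and $\ell_j(\xi)$ are scalar. Every orthogonally invariant quadratic form on traceless symmetric matrices is a multiple of $\|A\|_F^2$, so $A_j(\xi)^\circ$ is distributed as a multiple of $G_j^\circ$.

Second, take $O_j=-I$ and $O_i=I$ for $i\ne j$. Then $\ell_j(\xi)$ and $\Gamma_j^\T\xi_\beta$ change sign. So they are uncorrelated with everything that stays fixed. This includes $\xi_c$, $P_\cE\xi_\beta$, all $A_i(\xi)$, and $\ell_i(\xi)$ and $\Gamma_i^\T\xi_\beta$ for $i\ne j$.

Third, averaging over $O_j$ annihilates $A_j(\xi)^\circ$. So it is uncorrelated with $\xi_c$, $P_\cE\xi_\beta$ and $A_i(\xi)$ for $i\ne j$.

Since $L$ is surjective, we can therefore rescale the maps $\ell_j$ and $A_j^\circ$ by positive constants to obtain a linear map $\tilde L$ with $\tilde L\xi=(Z_j,G_j^\circ)_j$. The value $\kappa(z,A)$ is unchanged by such rescaling and by adding a multiple of $I$ to $A$. Hence $\cC_d=\tilde L^{-1}(\mathcal K)$, where $\mathcal K$ is the union, over the projections allowed in \eqref{T}, of the subspaces
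\[
\{(z_j,A_j)_j:\ \tr A_j=0,\ Q_jz_j=0,\ Q_jA_jP_j=0\text{ for all }j\}.
\]
The squared Mahalanobis norm for $\tilde L\xi$ is $|(z_j,A_j)_j|^2=\sum_j(\|z_j\|^2+\|A_j\|_F^2/2)$. In this norm, the projection of $\tilde L\xi$ onto the displayed subspace is $(P_jZ_j,\ P_jG_j^\circ P_j+Q_jG_j^\circ Q_j)_j$. The squared distance is the objective in \eqref{T}. Every minimizer in \eqref{T} thus gives the almost surely unique nearest point $\hat\eta$ of $\mathcal K$.

Let $B=\Upsilon\tilde L^\T(\tilde L\Upsilon\tilde L^\T)^{-1}$ be the matrix of regression coefficients of $\xi$ on $\tilde L\xi$. For every $h$,
\[
\|h\|_\Upsilon^2=\|h-B\tilde Lh\|_\Upsilon^2+|\tilde Lh|^2 .
\]
Therefore $\xi^{(d)}=\xi-B(\tilde L\xi-\hat\eta)$ and $\|\xi-\xi^{(d)}\|_\Upsilon^2=T_d$. By the covariances found above, the only nonzero coefficients in the regression of $(\xi_c,\xi_\beta)$ on $\tilde L\xi$ are $\mathrm{cov}(\Gamma_j^\T\xi_\beta,Z_j)=\gamma_jI$. Consequently
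\begin{equation}\label{rep}
\xi_c^{(d)}=\xi_c,\qquad\xi_\beta^{(d)}=\xi_\beta-\sum_j\gamma_j\Gamma_j\hat Q_{j,d}Z_j .
\end{equation}
The regression residual $\zeta=\xi_\beta-\sum_j\gamma_j\Gamma_jZ_j$ equals $\xi_\beta^{(0)}$ and is independent of $\tilde L\xi$. The traces of the $G_j$ play no role in \eqref{T} and can be taken independent of $\xi$. This proves \eqref{law}.

By uniqueness, the law of $(\hat P_{j,d}Z_j)_j$ is invariant under separate orthogonal transformations of its blocks. The blocks are therefore centered and uncorrelated, and block $j$ has covariance $m_j^{-1}\ev\|\hat P_{j,d}Z_j\|^2I=(1-r_{j,d})I$. This gives \eqref{cov}.
\end{proof}

We prove Theorem \ref{t4} next, since Theorem \ref{t3} depends on it.

\begin{proof}[Proof of Theorem \ref{t4}]
\emph{The inequality.} Let $V:\real^d\to\ell^2$ be an isometry with $VV^\T=P$. Put $s=\|Qe_1\|$, $c=V^\T e_1$, $B=V^\T SV$, $X=QSV$ and $Y=QS^\T V$. From $S^\T S=I$ and $SS^\T=I-e_1e_1^\T$ we obtain
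\[
X^\T X=I-B^\T B,\qquad Y^\T Y=I-BB^\T-cc^\T .
\]
The square matrices $B^\T B$ and $BB^\T$ have the same eigenvalues. By interlacing under a rank-one perturbation, and by taking traces, the singular values $x_i$ of $X$ and $y_i$ of $Y$ satisfy
\[
1\ge x_1\ge y_1\ge x_2\ge\dots\ge x_d\ge y_d\ge0,\qquad\sum_i(x_i^2-y_i^2)=\|c\|^2=1-s^2 .
\]
The intervals $[y_i,x_i]$ lie in $[0,1]$ and have disjoint interiors. If $l$ is their total length, then
\[
1-s^2=\sum_i\int_{y_i}^{x_i}2t\,dt\le\int_{1-l}^12t\,dt=1-(1-l)^2 .
\]
Thus $l\ge1-s$. The Frobenius distance between two matrices is at least the Euclidean distance between their ordered singular values \citep{mirsky1960}. Applying this to $X$ and $-Y$, and then using the Cauchy--Schwarz inequality, gives
\[
\|QJP\|_F^2=\|X+Y\|_F^2\ge\sum_i(x_i-y_i)^2\ge\frac{l^2}d\ge\frac{(1-s)^2}d .
\]

\emph{Equality.} Fix $s\in[0,1)$. For $0\le i\le d$, let $a_i=s+(1-s)i/d$ and $b_i=(1-a_i^2)^{1/2}$. Then $b_i>0$ for $i<d$ and $b_d=0$. Take a Hilbert space with an orthonormal basis consisting of $v_1,\dots,v_d$ and of $w_i$ for all integers $i\le d$. Put $e=b_0v_1+a_0w_0$ and define an operator $\tilde S$ by
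\begin{align*}
\tilde Sv_i&=b_iv_{i+1}+a_iw_i&&(1\le i\le d),\\
\tilde Sw_i&=-a_{i-1}v_i+b_{i-1}w_{i-1}&&(1\le i\le d),\\
\tilde Sw_i&=w_{i-1}&&(i\le0).
\end{align*}
In particular $\tilde Sv_d=w_d$. The pair $(e,\tilde Sw_1)$ is a rotation of $(v_1,w_0)$. For $1\le i<d$, the pair $(\tilde Sv_i,\tilde Sw_{i+1})$ is a rotation of $(v_{i+1},w_i)$. Hence $\tilde S$ is an isometry with $\tilde S\tilde S^\T=I-ee^\T$.

Let $P$ project onto the span of $v_1,\dots,v_d$. Then $\|Qe\|=s$ and
\[
Q(\tilde S+\tilde S^\T)v_i=(a_i-a_{i-1})w_i=\frac{1-s}d\,w_i .
\]
This gives equality in \eqref{ineq} for $(\tilde S,e)$. It remains to show that $(\tilde S,e)$ is unitarily equivalent to $(S,e_1)$.

The vectors $\tilde S^ie$, $i\ge0$, are orthonormal, and the projection onto the first $N$ of them is $I-\tilde S^N(\tilde S^\T)^N$. So it suffices to show that $(\tilde S^\T)^N\to0$ strongly. The space $\mathcal H=\mathrm{span}(v_1,\dots,v_d,w_0,\dots,w_d)$ is invariant under the contraction $\tilde S^\T$, and every basis vector enters $\mathcal H$ after finitely many applications of $\tilde S^\T$. We therefore only need to exclude eigenvalues of modulus one on the complexification of $\mathcal H$.

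Suppose that $\tilde S^\T x=\nu x$ with $x$ in that space and $|\nu|=1$. Since $\|\tilde S^\T x\|^2=\|x\|^2-|\langle x,e\rangle|^2$, we have $x\perp e$, and so $x=\nu\tilde Sx$. Then $\tilde Sx\perp w_{-1}$, which means $x\perp w_0$. As $b_0>0$, also $x\perp v_1$. For any $y$, we have $x\perp y$ if and only if $x\perp\tilde Sy$. Now suppose that $x$ is orthogonal to $v_i$ and $w_{i-1}$. Then $x\perp\tilde Sw_i$, so $x\perp w_i$. Also $x\perp\tilde Sv_i$, so $x\perp v_{i+1}$ if $i<d$. By induction $x=0$.
\end{proof}

For Theorem \ref{t3} we need two lemmas. The first transfers Theorem \ref{t4} to finite matrices.

\begin{lemma}\label{l2}
Let $A_m$ be symmetric $m\times m$ matrices and $z_m$ unit vectors with $\kappa(z_m,A_m)=m$. Suppose that $\|A_m\|\le2+o(1)$ and $z_m^\T A_m^iz_m\to\int t^i\,dF(t)$ for every $i$. Fix $d\ge0$ and $a>0$, and put
\[
f_m(P)=\|Qz_m\|^2+a\|QA_mP\|_F^2,\qquad s_0=\frac a{a+d}.
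\]
Then the minimum of $f_m$ over projections of rank $d$ tends to $s_0$. Moreover, uniformly over these projections,
\begin{equation}\label{growth}
f_m(P)\ge s_0+(\|Qz_m\|-s_0)^2-o(1).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l2}]
The case $d=0$ is trivial, so let $d\ge1$. The Chebyshev polynomials of the second kind identify $\ell^2$ with $L^2(F)$, so that $e_1$ is the constant $1$ and $J$ is multiplication by $t$. Let $\nu_m$ be the spectral measure of $A_m$ at $z_m$. Since $\kappa(z_m,A_m)=m$, we can likewise identify $\real^m$ with $L^2(\nu_m)$.

Let $\varphi_m(t)$ be the quantile of $\nu_m$ at level $F(t)$. This map pushes $F$ forward to $\nu_m$. Convergence of moments implies weak convergence of $\nu_m$ to $F$, so $\varphi_m(t)\to t$ on $(-2,2)$. The functions $\varphi_m$ are nondecreasing and bounded in absolute value by $2+o(1)$. Therefore
\[
\varepsilon_m=\sup_{|t|<2}|\varphi_m(t)-t|\to0 .
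\]
The map $Ef=f\circ\varphi_m$ is an isometry from $L^2(\nu_m)$ into $L^2(F)$, with $Ez_m=e_1$ and $EA_m=\varphi_m(J)E$. For $P$ of rank $d$, the projection $\tilde P=EPE^\T$ satisfies
\[
\tilde Qe_1=EQz_m,\qquad\tilde Q\varphi_m(J)\tilde P=EQA_mPE^\T .
\]
Put $s=\|Qz_m\|$. Since $\|\varphi_m(J)-J\|\le\varepsilon_m$, Theorem \ref{t4} gives
\[
\|QA_mP\|_F\ge(1-s)/\sqrt d-\sqrt d\,\varepsilon_m .
\]
Hence $\|QA_mP\|_F^2\ge(1-s)^2/d-2\varepsilon_m$. Now \eqref{growth} follows from the identity
\[
s^2+\frac ad(1-s)^2=s_0+\Big(1+\frac ad\Big)(s-s_0)^2 .
\]

For the upper bound, take a projection attaining equality in Theorem \ref{t4} with $s=s_0$. Approximate a basis of its range in $L^2(F)$ by polynomials $p_1,\dots,p_d$. The projection onto their span has $\|Qe_1\|^2+a\|QJP\|_F^2$ as close to $s_0$ as we wish. Let $P_m$ project onto the span of the vectors $p_i(A_m)z_m$. Their Gram matrix has an invertible limit, and $f_m(P_m)$ is a continuous function of finitely many moments of $\nu_m$. So $f_m(P_m)$ converges to the corresponding value for $F$. This shows that $\limsup\min f_m\le s_0$.
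\end{proof}

If the hypotheses of Lemma \ref{l2} hold in probability, then so do its conclusions, by passing to almost surely convergent subsequences. This applies to $A_m=G/\sqrt m$ and $z_m=Z/\|Z\|$. Indeed, $\|A_m\|\to2$ and $m^{-1}\tr A_m^i\to\int t^i\,dF$ in probability \citep[Section 2.1]{agz2010}. Given $G$, the variable $Z^\T A_m^iZ/m$ has mean $m^{-1}\tr A_m^i$ and variance at most $2\|A_m\|^{2i}/m$. Finally, $\kappa(Z,G)=m$ almost surely, because $G$ has simple eigenvalues and $Z$ is independent of $G$.

\begin{lemma}\label{l3}
Let $q=1$ and $m\ge3$. Then $\ev T_1\le0.6m+0.16$. Also $\pr(\|Z\|^2-T_1<m/3)\le Ce^{-cm}$ for absolute constants $C,c>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l3}]
There is an orthonormal basis $o_1=Z/\|Z\|,o_2,\dots,o_m$ in which $G$ is tridiagonal, with diagonal entries $a_i\sim N(0,2)$ and off-diagonal entries $b_i\sim\chi_{m-i}$, independent of each other and of $\|Z\|$ \citep{trotter1984,dumitriu2002}. Put $b_m=0$. Projecting onto $(3o_1-o_3)/\sqrt{10}$ in \eqref{T} gives
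\[
T_1\le0.1\|Z\|^2+0.09(a_1-a_3)^2+0.1(3b_1-b_2)^2+0.1b_3^2 .
\]
We have $\ev b_1\,\ev b_2=2\Gamma(m/2)/\Gamma(m/2-1)=m-2$. The mean of the right side is therefore
\[
0.1m+0.36+0.1(4m+1)+0.1(m-3)=0.6m+0.16 .
\]
The same bound shows that $(\|Z\|^2-T_1)/m$ is at least a fixed continuous function of the vector $(\|Z\|,b_1,b_2,b_3,a_1,a_3)/\sqrt m$. That function equals $0.4$ at $(1,1,1,1,0,0)$. By normal and chi-squared tail bounds, the vector lies outside a fixed neighborhood of this point with probability at most $Ce^{-cm}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We begin with (c). Put $z_j=Z_j/\|Z_j\|$. Since $\|Z_j\|^2/m_j\to1$ in probability, the objective in \eqref{T} divided by $m$ is
\[
\sum_j\pi_j\big\{\|Q_jz_j\|^2+\|Q_jG_jP_j\|_F^2/m_j\big\}+o_p(1),
\]
uniformly over the projections. There are finitely many allocations $(d_j')$ of ranks. By Lemma \ref{l2} with $a=1$, the minimum for each allocation converges to $\sum_j\pi_j/(d_j'+1)$. This gives the limit of $T_d/m$, and shows that the minimizing ranks are $(d_j)$ with probability tending to one. Then \eqref{growth} yields
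\[
\sum_j\pi_j\Big(\|\hat Q_{j,d}z_j\|-\frac1{d_j+1}\Big)^2=o_p(1).
\]
Both $\|\hat Q_{j,d}Z_j\|^2/m_j$ and $T_d/m$ are uniformly integrable, being bounded by $\|Z_j\|^2/m_j$ and $\sum_j\|Z_j\|^2/m$. So their expectations converge too. This proves (c), and also (a) for each fixed $d$.

Now let $q=1$. The cones $\cC_d$ increase with $d$, so $T_d$ is nonincreasing in $d$. Hence
\begin{equation}\label{mono}
r(m,d)\le\ev T_d/m\le\ev T_{d_0}/m\qquad(d\ge d_0).
\end{equation}
The right side tends to $1/(d_0+1)$, and $d_0$ is arbitrary. This gives the uniformity in (a).

For $m\ge3$, part (b) follows from \eqref{mono} with $d_0=1$ and Lemma \ref{l3}. For $m\le2$, projecting onto an eigenvector of $G$ gives $\ev T_1\le m-1$, so $r(m,d)\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
By \eqref{cov}, $V_d=\{1-r(m,d)\}V_H+r(m,d)V_0\succeq\{1-r(m,d)\}V_H$. Apply Theorem \ref{t3}.
\end{proof}

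\begin{proof}[Proof of Proposition \ref{p1}]
The perturbed laws are contiguous to the unperturbed ones, by local asymptotic normality of the normal family. So the $o_p$ and $O_p$ statements in the proof of Theorem \ref{t1} remain valid. By Le Cam's third lemma \citep[Chapter 6]{vaart1998}, $\xi_n$ now converges to $\xi+h^0$, where $h^0=(0,0,\lambda\Gamma_1D\Gamma_1^\T,0)$. We have $\ell_1(h^0)=0$ and $A_1(h^0)=\lambda D$. For normal predictors, $A_1(\xi)$ is distributed as $\lambda G$. Thus the shift leaves $\xi_\beta$ and $Z$ unchanged and replaces $G$ by $G+D$. Formula \eqref{rep} gives the first claim. The mean squared norm of the limit is $\tr V_0+\gamma^2\ev\|\hat P_dZ\|^2$, so the gain over HR is $\gamma^2\ev\|\hat Q_dZ\|^2$.

By orthogonal invariance, the law of $\|\hat Q_dZ\|$ depends on $D$ only through its eigenvalues. We may therefore give $D$ the eigenvectors of an independent GOE matrix $G'$, matching the eigenvalues in increasing order. By the semicircle law and the convergence of the norm, the ordered eigenvalues of $G'/\sqrt m$ are uniformly within $o_p(1)$ of $F^{-1}(i/m)$. Hence $\|D-\sqrt\tau G'\|=o_p(\sqrt m)$.

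The matrix $(G+\sqrt\tau G')/\sqrt{1+\tau}$ is GOE and independent of $Z$, and $G+D$ has simple eigenvalues almost surely. So $A_m=(G+D)/\sqrt{(1+\tau)m}$ and $z_m=Z/\|Z\|$ satisfy the hypotheses of Lemma \ref{l2} in probability. The objective divided by $m$ is $f_m(P)+o_p(1)$ with $a=1+\tau$. By \eqref{growth}, $\|\hat Q_dz_m\|\to(1+\tau)/(1+\tau+d)$ in probability. Uniform integrability completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
We may assume $m\ge3$ and $\phi>0$, since otherwise the bound is trivial. Fix a fold $\mathcal I$, and use the centered coordinates from the proof of Theorem \ref{t2}. For $h\in\real^{p+1}$,
\[
\sum_{i\in\mathcal I}\Big\{\rho\Big(\epsilon_i-\frac{\bw_{c,i}^\T h}{\sqrt n}\Big)-\rho(\epsilon_i)\Big\}
=-\frac{h^\T}{\sqrt n}\sum_{i\in\mathcal I}\psi(\epsilon_i)\bw_{c,i}+\frac{h^\T U_ch}{2K}+o_p(1).
\]
Indeed, after subtracting the linear term, the sum has mean tending to $h^\T U_ch/(2K)$. Its variance is $O(1/n)$, because $\psi$ is Lipschitz and $\bx$ has four moments. Both sides are convex in $h$ apart from the remainder, so the expansion is uniform on compact sets \citep[Convexity Lemma]{pollard1991}.

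By (iii), $U_c$ acts on $\{0\}\times\cE^\perp$ as a scalar $\alpha>0$, and so $\var\{\Gamma_1^\T\bx_c\psi(\epsilon)\}=\alpha^2\sigma^2I$. The training fits are independent of the held-out fold. Their errors, multiplied by $\sqrt n$, converge jointly to $b\,\xi^{(d)}$, where $b^2=K/(K-1)$. By \eqref{rep}, the held-out loss at $u^*+d$ minus that at $u^*$ converges, jointly over $d$, to
\[
\Lambda_d=\frac\alpha{2K}\|v_d\|^2+v_d^\T\Big(\frac{\alpha b}K\Gamma_1^\T\zeta-N\Big),\qquad v_d=b\gamma\hat P_dZ .
\]
Here $N$ is centered normal with covariance $\alpha^2\sigma^2I/K$, independent of $(\zeta,Z,G)$. The vector in parentheses is centered normal and independent of $(Z,G)$. Its covariance is at most
\[
\alpha^2\sigma^2\Big(\frac{b^2}{K^2}+\frac1K\Big)I=\frac{\alpha^2\sigma^2}{K-1}I .
\]
The normal tail bound therefore gives
\[
\pr(\Lambda_d\le0\mid Z,G)\le\exp\Big\{-\frac{(K-1)\|v_d\|^2}{8K^2\sigma^2}\Big\}=\exp\Big\{-\frac{\phi\|\hat P_dZ\|^2}{8K}\Big\}.
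\]
For every $d\ge1$ we have $\|\hat P_dZ\|^2\ge\|Z\|^2-T_d\ge\|Z\|^2-T_1$.

If $\hat u>u^*$, then the difference of held-out losses is nonpositive for some fold and some $d\ge1$. The portmanteau theorem, a union bound and Lemma \ref{l3} yield
\[
\limsup_{n\to\infty}\pr(\hat u>u^*)\le K\big\{Ce^{-cm}+me^{-\phi m/(24K)}\big\}.
\]
Since $\phi/K\le1$, this has the stated form.
\end{proof}

\end{document}
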